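\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{{\bf R}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\TIC}{\mathrm{TIC}}
\newcommand{\tr}{\mathrm{tr}}

\title{Equations of States and Takeuchi's Information Criterion\\
in Singular Learning Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In layered neural networks and mixture models, the optimal parameter need not be unique and the Hessian matrix of the log loss need not be invertible. Watanabe showed that the correction term $\beta V$ of his equations of states, which is the penalty of WAIC, agrees with the Takeuchi information criterion (TIC) in the regular case. In the singular case TIC has been regarded as inapplicable. In this paper, we prove that the agreement extends to every analytic learning machine with a compact parameter set, except for true distributions in a thin layer around a hypersurface. We work in any finite-dimensional linear family of true distributions that contains sufficiently many directions. If $D$ is the distance to the hypersurface, then $\beta V$ and the empirical TIC differ by $O((\log n)^2/(nD^2))$ with high probability, uniformly in the true distribution. Outside the layer, the {\it a posteriori} distribution is asymptotically normal in function space, and the singular fluctuation equals $\TIC/2$. We also prove that the width $\log n/\sqrt n$ of the layer cannot be reduced, whichever hypersurface is chosen.
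\end{abstract}

\section{Introduction}

Two formulas estimate the generalization loss of a learning machine that does not contain the true distribution. For the maximum likelihood method, Takeuchi \cite{Takeuchi} corrected the training loss by $\tr(IJ^{-1})/n$, where $I$ is the covariance of the score and $J$ is the Hessian matrix of the log loss. For Bayes learning at inverse temperature $\beta$, Watanabe's equations of states \cite{Book} correct it by $\beta V/n$, where $V$ is the functional variance. The second formula, known as WAIC, was designed for machines such as neural networks, in which $J$ may be degenerate.

In \cite{Source}, Watanabe proved that the two corrections are asymptotically equivalent if the true distribution is {\it regular}, that is, if the optimal parameter is unique and $J$ is positive definite. He described two typical situations. A redundant machine is singular, and TIC is ill-defined for it. A machine that is too simple is regular, and TIC agrees with the equations of states. This leaves open where the boundary between the two behaviors lies. Moreover, a machine can be too simple and singular at the same time.

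Later work extended the Bayes side of the theory. The equations of states hold under a condition of relatively finite variance \cite{Renorm,Book2}, and other learning curves appear when that condition fails \cite{Renorm,Nagayasu}. In these works the singular fluctuation $\nu=\lim E[\beta V]/2$ is expressed by a gaussian process on a resolution of singularities, and it is identified with $\TIC/2$ only in the regular case. On the other side, TIC has been tested on deep networks, with a justification confined to the neural tangent kernel regime \cite{Naganuma}. Normal approximations of the {\it a posteriori} distribution assume a regular parameter \cite{KV} or a suitable reduced-form parameter \cite{CCT}.

In this paper, we locate the boundary for an arbitrary analytic machine. We show that the results of \cite{Source} remain true, with finite-sample error bounds, as soon as the distance from the true distribution to a fixed hypersurface is much larger than $\log n/\sqrt n$, and that this scale is sharp. The inverse of $J$ becomes a pseudo-inverse, and $d/2$ becomes a learning coefficient. We assume neither identifiability, nor a rank condition on $J$, nor relatively finite variance. The set of optimal parameters may have arbitrary analytic singularities.

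Our starting idea comes from semialgebraic optimization, where a generic linear perturbation makes a problem stable \cite{BDL,DIL} and leads to asymptotic normality \cite{DDJ}. There the perturbation is linear in the parameter, so it removes nonidentifiability. A change of the true distribution does not remove it. Two further steps are therefore needed. One is a Taylor formula whose remainder is bounded by the excess loss, even at singular points. The other is a uniform bound on the response of the volume factor in the marginal likelihood to the data.

Section 2 fixes the framework, and Section 3 states the results. Section 4 collects five lemmas, which are proved in the Appendix. The theorems are proved in Section 5. Sections 6 and 7 contain the discussion and the conclusion.

\section{Background}

\subsection{Bayes learning}

Firstly, we recall the notation of \cite{Source}. Let $X_1,\dots,X_n$ be independent samples from $q(x)$. We write $E_X$ for the average over $q$, $E_j^{(n)}$ for the average over the samples, and $E$ for the expectation over training sets. Given a machine $p(x|w)$, $w\in W\subset\R^d$, an {\it a priori} density $\varphi$, and $0<\beta<\infty$, let $E_w$ and $V_w$ be the mean and variance under the density proportional to $\varphi(w)\prod_j p(X_j|w)^\beta$. The Bayes and Gibbs losses and the functional variance are
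\begin{align*}
B_g&=-E_X[\log E_w[p(X|w)]], & B_t&=-E_j^{(n)}[\log E_w[p(X_j|w)]],\\
G_g&=E_w[L(w)], & G_t&=E_w[L_n(w)],\\
V&=nE_j^{(n)}[V_w[\log p(X_j|w)]],
\end{align*}
where $L(w)=-E_X[\log p(X|w)]$ and $L_n(w)=-E_j^{(n)}[\log p(X_j|w)]$. Put $S=\min_W L$, and let $\hat w$ be any measurable minimizer of $L_n$.

\subsection{Assumptions and notations}

Secondly, we describe the machines and the true distributions. Fix a reference probability density $\rho(x)$, which may or may not belong to the machine. Let $U\subset{\bf C}^d$ be a bounded open set.

\medskip\noindent
(A1) $W=\{w\in U\cap\R^d;\ \pi_1(w)\ge0,\dots,\pi_r(w)\ge0\}$ is compact and is the support of the {\it a priori} distribution. On $W$ we have $\varphi=\varphi_1\varphi_2$. The functions $\pi_i$ and $\varphi_1$ are real analytic, and $\varphi_2$ is smooth and positive, on $U\cap\R^d$.

\medskip\noindent
(A2) For a fixed $w_*\in W$, $\log p(x|w_*)$ is $\rho$-integrable. For $\rho$-almost every $x$, the function
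\[
\ell_x(w)=\log p(x|w)-\log p(x|w_*)
\]
extends holomorphically to $U$ and is real at real points. The envelope $M(x)=1+\sup_U|\ell_x|$ satisfies $\int e^{tM(x)}\rho(x)dx<\infty$ for every $t$.

\medskip
These are the usual conditions of singular learning theory \cite{Book}, with a stronger moment assumption. For example, (A2) holds for networks of any depth with analytic activation and bounded inputs, used for logistic classification or for least squares regression with subgaussian outputs.

A {\it direction} is a bounded function $e(x)$ with $\int e\rho\,dx=0$. It defines the function $F_e(w)=\int\ell_x(w)e(x)\rho(x)dx$. Let $\cE$ be the closure of the set of all $F_e$ in $L^2(U)$. It is a real Hilbert space of holomorphic functions, in general of infinite dimension, with norm $\|\cdot\|$. We call a map {\it admissible on} a compact real set $Y$ if it is a bounded linear map from $\cE$ to the bounded holomorphic functions on a complex neighborhood of $Y$, and its values are real at real points.

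A list of directions $e=(e_1,\dots,e_m)$, $m\ge1$, with $F=(F_{e_1},\dots,F_{e_m})$, is called {\it complete} if
\begin{equation}\label{eq:complete}
g(w)-g(w')=b^g(w,w')\cdot(F(w)-F(w'))\qquad(g\in\cE),
\end{equation}
where the components of $g\mapsto b^g$ are admissible on $W\times W$. Thus a complete list detects every difference between parameters that any direction detects. Complete lists always exist by Lemma \ref{L:div}, and they stay complete when arbitrary directions are added.

We fix a complete list and consider the true distributions
\[
q_\theta(x)=(1+\theta\cdot e(x))\rho(x)\qquad(\theta\in\Theta).
\]
Here $\Theta\subset\R^m$ is an open ball about $0$, of radius at most one, on which $|\theta\cdot e(x)|\le1/2$.

The constants $c,C>0$, and those implied by $O(\cdot)$, may change from line to line. They depend on the machine, $\varphi$, $\beta$, and the family, but never on $\theta$, $n$, or the samples. ``Subanalytic'' means globally subanalytic. We use the standard properties of such sets listed in \cite{DM}.

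\subsection{TIC without regularity}

Thirdly, we define TIC by an influence function, as in \cite{KK}. Give a point $y$ the small real weight $v$, and let $w(v)$ minimize $(1-v)L(w)-v\log p(y|w)$ on $W$. Put
\[
A(x,y)=\frac{d}{dv}\log p(x|w(v))\Big|_{v=0},\qquad \TIC=E_X[A(X,X)].
\]
We say that TIC is {\it well defined} if, for $x,y$ outside a null set, all minimizers give the same value of $p(x|w(v))$ for small $v$, and the derivative and the average exist. Replacing $L$ by $L_n$ defines $A_n$ and $\TIC_n=E_j^{(n)}[A_n(X_j,X_j)]$. Let
\[
I(w)=E_X[\nabla\log p(X|w)\nabla\log p(X|w)^T],\qquad J(w)=\nabla^2L(w),
\]
and let $I_n,J_n$ be their empirical versions. In the regular case the definition gives $\TIC=\tr(IJ^{-1})$, and Theorem 2 of \cite{Source} states that $\beta V=\TIC_n+O_p(1/n)$.

\section{Main Results}

In Section 4 we construct a closed subanalytic set $\Sigma\subset\R^m$ of dimension at most $m-1$. It contains $\partial\Theta$ and does not depend on $n$ or $\beta$. For $\theta\in\Theta\setminus\Sigma$ and $n\ge2$, put
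\[
D=D(\theta)=\mathrm{dist}(\theta,\Sigma),\qquad
\delta=\frac{\log n}{\sqrt n\,D},\qquad \tau=1+\TIC .
\]
Throughout, (A1) and (A2) are assumed, and the true distribution is $q_\theta$.

\subsection{Equations of states}

With $K=L-S$, define
\[
\lambda_n=\frac{\int n\beta K\,e^{-n\beta K}\varphi\,dw}{\int e^{-n\beta K}\varphi\,dw},
\qquad \nu=\frac12\TIC .
\]

\begin{Theorem}\label{T:1}
For every $\theta\in\Theta\setminus\Sigma$, TIC is well defined and nonnegative. There is $c>0$ such that, whenever $\delta\le c$,
\begin{align*}
E[B_g]&=S+\frac{\lambda_n-\nu}{n\beta}+\frac\nu n+O(\epsilon),&
E[B_t]&=S+\frac{\lambda_n-\nu}{n\beta}-\frac\nu n+O(\epsilon),\\
E[G_g]&=S+\frac{\lambda_n}{n\beta}+\frac\nu n+O(\epsilon),&
E[G_t]&=S+\frac{\lambda_n}{n\beta}-\frac\nu n+O(\epsilon),\\
E[L(\hat w)]&=S+\frac\nu n+O(\epsilon),&
E[L_n(\hat w)]&=S-\frac\nu n+O(\epsilon),
\end{align*}
where $\epsilon=\delta(\tau+\log n)/n$. Moreover, each of
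\[
nE[B_g-B_t],\quad nE[G_g-G_t],\quad nE[L(\hat w)-L_n(\hat w)],\quad E[\beta V]
\]
equals $\TIC+O(\delta\tau)$. For fixed $\theta$, $\lambda_n$ converges to the real log canonical threshold $\lambda$ of $K$ with respect to $\varphi$.
\end{Theorem}

Here $\lambda=0$ if $K$ vanishes on a set of positive measure. For fixed $\theta\notin\Sigma$ we have $\epsilon=o(1/n)$. Hence the singular fluctuation is $\TIC/2$. In particular, it depends neither on $\beta$ nor on the choice of $\varphi$ with support $W$.

\subsection{Comparison of TIC with the functional variance}

Next we compare the two criteria as random variables. The Moore--Penrose inverse of $J$ is denoted by $J^+$.

\begin{Theorem}\label{T:2}
Let $\theta\in\Theta\setminus\Sigma$ and $\delta\le c$. There is an event $\cG$ of probability at least $1-2e^{-cnD^2}$ for which the following hold.

\noindent
(1) On $\cG$, $\TIC_n$ is well defined and
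\begin{equation}\label{eq:main}
|\beta V-\TIC_n|\le C\,\frac{(\log n)^2}{nD^2}\,E_j^{(n)}[M(X_j)^2].
\end{equation}
Also, $E|\beta V-\TIC|\le C\delta\tau$.

\noindent
(2) On $\cG$, $\TIC_n=\tr(I_n(\hat w)J_n(\hat w)^+)$ at every minimizer $\hat w$ of $L_n$ in the interior of $W$. Likewise, $\TIC=\tr(I(w_0)J(w_0)^+)$ at every interior minimizer $w_0$ of $L$.

\noindent
(3) Fix $x_1,\dots,x_k$ outside a null set. The Prokhorov distance between the {\it a posteriori} law of
\[
\Bigl(\sqrt{n\beta/\tau}\,\log\frac{p(x_i|w)}{p(x_i|\hat w)}\Bigr)_{i\le k}
\]
and the normal law with mean $0$ and covariance $(A(x_i,x_j)/\tau)$ tends to zero in probability as $\delta\to0$, uniformly in $\theta$ and $n$.
\end{Theorem}

For fixed $\theta$, eq.(\ref{eq:main}) is the relation $\beta V=\TIC_n+O_p(1/n)$ of the regular case, up to the factor $(\log n)^2$. Part (2) is an exact identity, with no damping or thresholding of small eigenvalues. It holds even though the rank of $J_n$ may vary from one minimizer to another.

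\subsection{Width of the exceptional layer}

The logarithm in $\delta$ is necessary.

\begin{Theorem}\label{T:3}
Let $\beta=1$. There are a machine, an {\it a priori} density, and a complete list with $m=2$ that satisfy (A1), (A2), and the following. For each $0<\gamma\le1$ there is a sequence $\theta_n\to0$ such that

\noindent
(1) for every closed subanalytic set $\Sigma$ of dimension at most one,
\[
\limsup_{n\to\infty}\frac{\log n}{\sqrt n\,\mathrm{dist}(\theta_n,\Sigma)}\le4\gamma ;
\]
(2) under $q_{\theta_n}$, $\TIC_n\to1$ in probability and, with $Z$ standard normal,
\[
V-\TIC_n\ \longrightarrow\ \frac{\gamma^2}{4\cosh^2(\gamma Z/2-\gamma^2/4)}\quad\mbox{in law}.
\]
\end{Theorem}

Thus the order $\delta^2$ in eq.(\ref{eq:main}) is attained. For no choice of $\Sigma$ and of the constant $C$ does $V-\TIC_n$ tend to zero uniformly on $D\ge C\log n/\sqrt n$.

\section{Preparation of Proof}

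From now on we use $\ell_x(w)$ in place of $\log p(x|w)$. This shifts $S$ and all average losses by the same constant, and it changes neither $V$ nor $A$ nor $A_n$. The log loss of $q_\theta$ is
\[
L_\theta(w)=L_0(w)-\theta\cdot F(w).
\]
Define
\[
f(\theta)=-\min_WL_\theta,\qquad K_\theta=L_\theta+f(\theta),\qquad H(\theta)=\nabla^2f(\theta).
\]
The function $f$ is convex and subanalytic. We set $H=0$ where the second derivative does not exist. Choose a subanalytic map $\theta\mapsto w_\theta\in W$ with $K_\theta(w_\theta)=0$.

The centered function $\bar\ell_x=\ell_x+L_\theta$ belongs to $\cE$ for almost every $x$. Indeed, if $g\perp\cE$ in the real Hilbert space $L^2(U)$, then the inner product of $g$ and $\ell_x$ is, as a function of $x$, orthogonal to all directions. Hence it is constant almost everywhere. Apply this to a countable dense set of such $g$, and discard the resulting null set, which does not depend on $\theta$. In particular,
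\[
\Xi=L_\theta-L_n=E_j^{(n)}[\bar\ell_{X_j}]\in\cE,\qquad
h_x=\bar\ell_x-\Xi=\ell_x+L_n\in\cE .
\]

\subsection{Construction of the exceptional set}

Firstly, we reduce $\cE$ to finitely many functions.

\begin{Lemma}\label{L:div}
Let $T$ be admissible on a compact set $Y$. Then there are directions $e_1,\dots,e_l$ and maps $b_1,\dots,b_l$, admissible on $Y$, such that $Tg=\sum_ib_i^g\,TF_{e_i}$ near $Y$ for all $g\in\cE$.
\end{Lemma}

The case $Tg=g(w)-g(w')$ gives a complete list. Put $a^g(w)=b^g(w,w)$ in eq.(\ref{eq:complete}). Then, on $W$,
\begin{equation}\label{eq:lip}
|g(w)-g(w')|\le C\|g\|\,|F(w)-F(w')|,\qquad \nabla g=\sum_ia_i^g\,\nabla F_i .
\end{equation}
Define the remainder
\[
R^g(w,w')=g(w)-g(w')-a^g(w')\cdot(F(w)-F(w')).
\]
The map $g\mapsto R^g$ is admissible on $W\times W$. A second use of Lemma \ref{L:div} gives fixed $g_1,\dots,g_l\in\cE$ and admissible maps $\tilde b_i$ with
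\begin{equation}\label{eq:Rdiv}
R^g=\sum_{i=1}^l\tilde b_i^g\,R^{g_i}.
\end{equation}

Secondly, we introduce coordinates on $W$ that move with $\theta$. Let $\Theta'$ be a connected component of $\Theta\setminus\Sigma$. A function $\chi(\theta,u)$ on $\Theta'\times(0,1)^k$ is called {\it moderate} if it is smooth and, uniformly in $(\theta,u)$,
\[
|\nabla_\theta^j\chi(\theta,u)|\le C\,|\chi(\theta,u)|/D(\theta)^j\qquad(j=1,2).
\]
By Gronwall's inequality, for each $u$ the function $\chi(\cdot,u)$ vanishes everywhere or nowhere on $\Theta'$. It changes by a bounded factor on each ball $|s-\theta|\le D(\theta)/2$.

\begin{Lemma}\label{L:cell}
Let ${\cal X}\subset\Theta\times\R^d$ be bounded and subanalytic, and let $\chi_1,\dots,\chi_k$ be subanalytic functions on it. There is a closed subanalytic set $\Sigma\supset\partial\Theta$ of dimension less than $m$ with the following property. For each component $\Theta'$ of $\Theta\setminus\Sigma$, there are finitely many analytic maps $w^\alpha:\Theta'\times(0,1)^{d_\alpha}\to\R^d$, $0\le d_\alpha\le d$, such that

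\noindent
(1) for each $\theta\in\Theta'$, the maps $w^\alpha(\theta,\cdot)$ are injective and their images partition the fiber ${\cal X}_\theta$;

\noindent
(2) each $\chi_i(\theta,w^\alpha(\theta,u))$ is analytic and moderate;

\noindent
(3) if $d_\alpha=d$, then $|\det\partial w^\alpha/\partial u|$ is positive and moderate.
\end{Lemma}

We define $\Sigma$ by applying Lemma \ref{L:cell} to ${\cal X}=\Theta\times W$ and to the following functions: the coordinates of $w$ and of $w_\theta$, the functions $\varphi_1(w)$, $f(\theta)$, $K_\theta(w)$, $R^{g_i}(w,w_\theta)$, and all minors of $H(\theta)$, including its entries.

Let $\theta\notin\Sigma$ and $|s-\theta|\le D/2$. If $K_s(w)=0$, then $s'\mapsto K_{s'}(w)$ is minimal at $s$, so $F(w)=\nabla f(s)$. Consequently,
\begin{equation}\label{eq:basic}
F(w_s)=\nabla f(s),\qquad \nabla_s\,g(w_s)=H(s)a^g(w_s),\qquad |\nabla_s^jw_s|\le C/D^j\quad(j=1,2).
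\end{equation}
Furthermore, $H(s)$ has constant rank on this ball, and
\begin{equation}\label{eq:H}
|H(s)-H(\theta)|\le C|H(\theta)|\,|s-\theta|/D,\qquad |H(\theta)|\le C/D .
\end{equation}

\subsection{Maximum likelihood estimator}

The next lemma replaces the Taylor expansion of the regular theory. It holds on all of $W$.

\begin{Lemma}\label{L:taylor}
For $\theta\in\Theta\setminus\Sigma$, $g\in\cE$, and $w\in W$,
\[
|R^g(w,w_\theta)|\le C\|g\|\,K_\theta(w)/D .
\]
\end{Lemma}

Fix $\theta\notin\Sigma$. For a perturbation $g\in\cE$, put
\[
\psi(g)=-\min_W(L_\theta-g),\qquad K^g=L_\theta-g+\psi(g).
\]

\begin{Lemma}\label{L:mle}
There is $c_0>0$ such that the following hold for $\|g\|<c_0D$.

\noindent
(1) The equation $s=\theta+a^g(w_s)$ has a unique solution $s=s(g)$ with $|s-\theta|\le D/4$. It is smooth in $g$, and its derivatives in a direction $h\in\cE$ satisfy $|\partial_hs|\le C\|h\|$ and $|\partial_h^2s|\le C\|h\|^2/D$. Moreover,
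\begin{equation}\label{eq:Kg}
K^g(w)=K_s(w)-R^g(w,w_s),\qquad \tfrac12K_s\le K^g\le\tfrac32K_s .
\end{equation}
All zeros of $K^g$ give the same value to each $h\in\cE$ and to each $\ell_x$.

\noindent
(2) We have $\partial_h\psi(g)=h(w_{s(g)})$. The second derivative $Q_g$ of $\psi$ at $g$ is a bilinear form on $\cE$ whose norm satisfies
\[
\|Q_g\|\le C\tau,\qquad \|Q_g-Q_0\|\le C\tau\|g\|/D .
\]
(3) TIC is well defined, $A(x,y)=Q_0(\bar\ell_x,\bar\ell_y)$, and $1\le\tau\le C/D$. If $\|\Xi\|<c_0D$, then $\TIC_n$ is well defined and $A_n(x,y)=Q_\Xi(h_x,h_y)$.
\end{Lemma}

\subsection{Expectations by the {\it a posteriori} distribution}

Put $N=n\beta$. Let $\langle\cdot\rangle_g$ be the average under the density proportional to $e^{-NK^g}\varphi$, so that $E_w=\langle\cdot\rangle_\Xi$. Define
\[
\Phi(g)=\log\int e^{-NK^g(w)}\varphi(w)dw,\qquad \Lambda(g)=\langle NK^g\rangle_g .
\]
The function $\Phi$ is the volume factor of the marginal likelihood. The following lemma says that it varies slowly.

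\begin{Lemma}\label{L:vol}
For $\|g\|<c_0D$ and $h\in\cE$, we have $\langle(NK^g)^k\rangle_g\le C(\log n)^k$ for $k=1,2,3$, and
\[
|\partial_h^j\Phi(g)|\le C\Bigl(\frac{\|h\|\log n}{D}\Bigr)^j\quad(j=1,2),\qquad
|\partial_h\Lambda(g)|\le C\,\frac{\|h\|(\log n)^2}{D}.
\]
\end{Lemma}

\section{Proofs}

Let $\cG=\{\|\Xi\|\le c_0D/2\}$ and $\zeta=\sqrt n\|\Xi\|$. We have $\|\bar\ell_x\|\le CM(x)$ and $q_\theta\le2\rho$. Bernstein's inequality in a Hilbert space \cite{PS} therefore gives
\[
P(\|\Xi\|>t)\le2\exp(-cnt^2/(1+t)).
\]
Thus every moment of $\zeta$ is bounded, and $P(\cG^c)\le2e^{-cnD^2}$. Since $nD^2=(\log n)^2/\delta^2$, we obtain $nP(\cG^c)^{1/2}\le C\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
|Y|\le Cn\tau E_j^{(n)}[M(X_j)^2]\quad\Longrightarrow\quad E[\,|Y|\,1_{\cG^c}]\le C\delta\tau .
\end{equation}
This applies to $V$, to $\TIC$, to $n$ times each loss, to $n\Xi(w_\theta)$, and to $nQ_0(\Xi,\Xi)$. It is therefore enough to work on $\cG$.

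\subsection{Proof of Theorem \ref{T:1}}

Firstly, we estimate {\it a posteriori} moments. By the definitions, for $h\in\cE$,
\begin{equation}\label{eq:cgf}
\log E_w[e^{Nvh(w)}]=N\{\psi(\Xi+vh)-\psi(\Xi)\}+\Phi(\Xi+vh)-\Phi(\Xi).
\end{equation}
Differentiating once and twice at $v=0$, and using Lemmas \ref{L:mle} and \ref{L:vol}, we obtain
\begin{align}
|E_w[h]-h(\hat w)|&\le C\delta\|h\|/\sqrt n,\label{eq:mean}\\
|NV_w[h]-Q_\Xi(h,h)|&\le C\delta^2\|h\|^2.\label{eq:var}
\end{align}
Next take $\|h\|\le1$ and $v=(N\tau)^{-1/2}$. Then $v\le C\delta D<c_0D/2$ for small $\delta$. Taylor's formula in eq.(\ref{eq:cgf}) gives
\begin{equation}\label{eq:gauss}
\log E_w\bigl[e^{\sqrt{N/\tau}\,(h(w)-h(\hat w))}\bigr]
=\frac{Q_0(h,h)}{2\tau}+O\Bigl(\delta+\frac{\|\Xi\|}{D}\Bigr).
\end{equation}
Note that $\|\Xi\|/D\le\min(c_0,2\delta\zeta)$. The right side is bounded for both $h$ and $-h$. Hence $E_w|h(w)-h(\hat w)|^3\le C(\tau/n)^{3/2}\|h\|^3$ for every $h\in\cE$.

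Now $\ell_x=h_x-K^\Xi$ up to a constant in $w$. We have $\|h_x\|\le CM(x)$, and Lemma \ref{L:vol} gives
\begin{equation}\label{eq:Kmom}
E_w[(K^\Xi)^k]\le C(\log n/n)^k\le C(\delta/\sqrt n)^k\qquad(k\le3).
\end{equation}
Combining these bounds with eq.(\ref{eq:var}), Lemma \ref{L:mle}, and $\sqrt{\tau/n}\le C\delta$, we obtain
\begin{align}
NV_w[\ell_x]&=A(x,x)+O(\delta\tau(1+\zeta)M(x)^2),\label{eq:varx}\\
nE_w|\ell_x-E_w\ell_x|^3&\le C\delta\tau M(x)^3.\nonumber
\end{align}
If a random variable $Y$ has mean zero and $|Y|\le2M$, then Taylor's formula shows that $\log E e^Y=\frac12EY^2+O(e^{6M}E|Y|^3)$. Therefore
\begin{equation}\label{eq:jensen}
n\{\log E_w[e^{\ell_x}]-E_w[\ell_x]\}=\frac{A(x,x)}{2\beta}+O(\delta\tau(1+\zeta)e^{7M(x)}).
\end{equation}
The variable $E_j^{(n)}[A(X_j,X_j)]$ has mean $\TIC$ and standard deviation $O(\tau/\sqrt n)$. Average eq.(\ref{eq:varx}) and eq.(\ref{eq:jensen}) over $X$ or over the samples, and apply the Cauchy--Schwarz inequality and eq.(\ref{eq:bad}). This gives
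\begin{align}
E|\beta V-\TIC|&\le C\delta\tau,\label{eq:VTIC}\\
nE[G_g-B_g]=\frac\nu\beta+O(\delta\tau),&\qquad nE[G_t-B_t]=\frac\nu\beta+O(\delta\tau).\label{eq:GB}
\end{align}

Secondly, we treat the maximum likelihood method. Apply Taylor's formula to $v\mapsto\psi(v\Xi)$ and to its derivative. By Lemma \ref{L:mle},
\begin{align*}
n\{\psi(\Xi)-\psi(0)-\Xi(w_\theta)\}&=\tfrac n2Q_0(\Xi,\Xi)+O(\delta\tau\zeta^3),\\
n\{\Xi(\hat w)-\Xi(w_\theta)\}&=nQ_0(\Xi,\Xi)+O(\delta\tau\zeta^3).
\end{align*}
By independence, $nE[Q_0(\Xi,\Xi)]=\TIC$, and clearly $E[\Xi(w_\theta)]=0$. Also $S=-\psi(0)$, $L_n(\hat w)=-\psi(\Xi)$, and $L(\hat w)-L_n(\hat w)=\Xi(\hat w)$. Hence
\begin{equation}\label{eq:ML}
n(E[L_n(\hat w)]-S)=-\nu+O(\delta\tau),\qquad nE[L(\hat w)-L_n(\hat w)]=2\nu+O(\delta\tau).
\end{equation}

Thirdly, we treat the Gibbs losses. We have $G_g-G_t=E_w[\Xi]$, which is $\Xi(\hat w)+O(\delta\zeta/n)$ by eq.(\ref{eq:mean}). We also have $N(G_t-L_n(\hat w))=\Lambda(\Xi)$, which is $\lambda_n+O(\delta\zeta\log n)$ by Lemma \ref{L:vol}, because $\Lambda(0)=\lambda_n$. Thus
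\begin{equation}\label{eq:Gibbs}
nE[G_g-G_t]=2\nu+O(\delta\tau),\qquad nE[G_t-L_n(\hat w)]=\lambda_n/\beta+O(n\epsilon).
\end{equation}
All the formulas of the theorem are linear combinations of eq.(\ref{eq:VTIC})--eq.(\ref{eq:Gibbs}).

Lastly, fix $\theta$. Under (A1), the integral $z(N)=\int e^{-NK}\varphi\,dw$ is asymptotic to a positive constant times $N^{-\lambda}(\log N)^{k}$ for some integer $k\ge0$ \cite{Book,Lin}. Hence the convex functions $t\mapsto\log(z(tN)/z(N))$ converge to $-\lambda\log t$. Their derivatives at $t=1$, which are $-\lambda_n$, converge to $-\lambda$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:2}}

Firstly, $E_j^{(n)}[h_{X_j}]=0$. The cross terms in $V_w[h_{X_j}-K^\Xi]$ therefore cancel in the average over $j$, and
\[
\beta V=E_j^{(n)}\bigl[NV_w[h_{X_j}]\bigr]+NV_w[K^\Xi].
\]
By eq.(\ref{eq:var}) and Lemma \ref{L:mle}(3), the first term is $\TIC_n+O(\delta^2E_j^{(n)}[M(X_j)^2])$. By eq.(\ref{eq:Kmom}), the second term is $O(\delta^2)$. Together with eq.(\ref{eq:VTIC}), this proves (1).

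Secondly, let $\hat w$ be an interior minimizer and put $s=s(\Xi)$. By Lemma \ref{L:cell}, $\hat w=w^\alpha(s,u)$ for some $\alpha$ and $u$. The moderate function $s'\mapsto K_{s'}(w^\alpha(s',u))$ vanishes at $s$ by eq.(\ref{eq:Kg}), so it vanishes identically. Hence
\[
w(v)=w^\alpha(s(\Xi+vh_y),u)
\]
is a smooth curve through $\hat w$ of minimizers of $L_n-vh_y$. It stays in the interior for small $v$, so $\nabla L_n(w(v))=v\nabla h_y(w(v))$. Differentiating at $v=0$ gives
\[
J_n(\hat w)w'(0)=\nabla h_y(\hat w)=\nabla\ell_y(\hat w).
\]
Thus every score $\nabla\ell_y(\hat w)$ lies in the range of $J_n(\hat w)$, and
\[
A_n(x,y)=\nabla\ell_x(\hat w)\cdot w'(0)=\nabla\ell_x(\hat w)\cdot J_n(\hat w)^+\nabla\ell_y(\hat w).
\]
Averaging over $x=y=X_j$ proves the first identity in (2). The same argument with $(0,\bar\ell_y,L_\theta)$ in place of $(\Xi,h_y,L_n)$ proves the second.

Lastly, apply eq.(\ref{eq:gauss}) to $h=\sum_it_ih_{x_i}$, with $t$ in a fixed small neighborhood of $0$. Its right side is
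\[
\frac1{2\tau}\sum_{i,j}t_it_jA(x_i,x_j)+O(\delta(1+\zeta)).
\]
The matrices $(A(x_i,x_j)/\tau)$ lie in a bounded set. The continuity theorem for moment generating functions, applied along subsequences on which these matrices converge, proves (3) with $h_{x_i}$ in place of $\ell_{x_i}$. The difference between the two vectors has components $\sqrt{N/\tau}\,K^\Xi$, whose {\it a posteriori} mean is $O(\delta)$ by eq.(\ref{eq:Kmom}). \hfill$\Box$

\subsection{Proof of Theorem \ref{T:3}}

Let $p(x|w)$ be the normal density on $\R^2$ with mean $\mu(w)$ and identity covariance. Let $W$ consist of two disjoint intervals, each with a coordinate $u\in[-1,1]$. On the first interval put $\mu=(u,0)$ and $\varphi_1=u^2$. On the second put $\mu=(u,u^2)$ and $\varphi_1=1$. Let $\varphi_2$ be the normalizing constant.

Take $\rho$ standard normal, $e_i(x)=\sqrt{\pi/2}\,\mathrm{sign}(x_i)$, and $w_*$ with $\mu(w_*)=0$. Then $F=\mu$, and its two components span $\cE$, so the list is complete. The mean of $q_\theta$ is $\theta$. Define
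\[
\theta_n=(u_n,-d_n),\qquad u_n=\Bigl(\frac{\gamma}{\sqrt n}\Bigr)^{1/2},\qquad
d_n=\frac{\log u_n^{-2}}{\gamma\sqrt n}=\frac{u_n^2\log u_n^{-2}}{\gamma^2}.
\]

Firstly, we prove (1). For small $\theta_1>0$, the part of $\Sigma$ with $\theta_2<0$ is a finite union of graphs $\theta_2=-a\theta_1^r(1+o(1))$, with $a>0$ and $r$ rational. On the disc of radius $d_n/2$ about $\theta_n$, the ratio $-\theta_2/\theta_1^2$ is of exact order $\log(1/\theta_1)$. This is not the order of any power of $\theta_1$. Hence the disc misses $\Sigma$ for large $n$. Since $2\log n/(\sqrt n\,d_n)\to4\gamma$, (1) follows.

Secondly, let $\bar X$ and $\hat C$ be the sample mean and covariance. Then $\bar X_1=u_n+O_p(n^{-1/2})$ and $\bar X_2=-d_n+Z_n/\sqrt n$, where $Z_n\to Z$ in law. The matrix $\hat C$ tends to the identity. With probability tending to one, $\bar X_2<0<\bar X_1<1$. In that case the unique maximum likelihood estimator is $u=\bar X_1$ on the first interval, and $\TIC_n=\hat C_{11}\to1$.

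Put $v=\sqrt n(u-\bar X_1)$. The {\it a posteriori} density is proportional to
\[
e^{-v^2/2}\times\varphi_1\exp(n\bar X_2\mu_2-n\mu_2^2/2).
\]
The second factor is at most one. Uniformly for $|v|\le\log n$, we have $\sqrt n\,u^2=\gamma+O_p(n^{-1/4}\log n)$. In this range the second factor is $u_n^2(1+o_p(1))$ on the first interval, and it is
\[
u_n^2\,e^{\gamma Z_n-\gamma^2/2}(1+o_p(1))
\]
on the second. The range $|v|>\log n$ consequently has {\it a posteriori} mass smaller than any power of $1/n$.

Put $\pi_n=(1+e^{-\gamma Z_n+\gamma^2/2})^{-1}$. In the limit, $v$ is standard normal and independent of the interval, and $\sqrt n\mu_2$ equals $\gamma$ with probability $\pi_n$ and $0$ otherwise. The uniform estimates above show that the covariance matrix $\Gamma_n$ of $\sqrt n\mu$ is $\mathrm{diag}(1,\gamma^2\pi_n(1-\pi_n))+o_p(1)$.

Lastly, $h_x=(x-\bar X)\cdot\mu$, so $V=\tr(\hat C\Gamma_n)+nV_w[L_n]$. On $|v|\le\log n$ we have $n(L_n-\min L_n)=O_p((\log n)^2)$, so the last term tends to zero. Thus $V=1+\gamma^2\pi_n(1-\pi_n)+o_p(1)$, which proves (2). \hfill$\Box$

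\section{Discussion}

We comment on the size of the layer, the role of singularities, and the limits of the results.

Firstly, the layer is thin at every scale. In any ball of radius $r$ in $\Theta$, the points with $D\le t$ occupy a fraction $O(t/r)$ of the volume, by the covering bounds for subanalytic sets \cite{YC}. Suppose, for example, that $\rho$ is realized by a redundant network. At $\rho$ itself the full singular theory may be needed. But if $r_n\sqrt n/\log n\to\infty$, then the two criteria agree for all but a vanishing fraction of the true distributions with $|\theta|\le r_n$. This makes precise the dichotomy described in \cite{Source}.

Theorem \ref{T:3} shows where the logarithm comes from. Two branches of a machine can lie $n^{-1/2}$ apart and have {\it a priori} masses that differ by a power of $n$. A true distribution at distance of order $\log n/\sqrt n$ then balances likelihood against mass. The functional variance sees both branches, whereas TIC sees only one.

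Secondly, a true distribution outside $\Sigma$ need not be regular. The singularities remain, and they enter the learning curves through $\lambda$. For fixed $\theta\notin\Sigma$, Theorem \ref{T:1} gives
\[
E[B_g]-E[L(\hat w)]=\frac{2\lambda-\TIC}{2n\beta}+o\Bigl(\frac1n\Bigr).
\]
Thus Bayes learning is asymptotically better than the maximum likelihood method at every temperature if $\TIC>2\lambda$, and worse at every temperature if $\TIC<2\lambda$. This extends the comparison of $d$ with $\tr(IJ^{-1})$ in \cite{Source} to singular machines.

\medskip\noindent
{\bf Example.} Let $\chi$ be any analytic function with a zero in $W$, and let $p(x|w)$ be the normal density on $\R$ with mean $\chi(w)^2$ and variance one. If the true mean $\theta$ is negative, then $K=|\theta|\chi^2+\chi^4/2$. For this open set of true distributions, the optimal set is $\{\chi=0\}$, and $\lambda$ is the real log canonical threshold of $\chi^2$. The optimal density does not move under small perturbations, so $\TIC=0$. Bayes learning loses $\lambda/(n\beta)$ against the maximum likelihood method.

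\medskip
Lastly, the set $\Sigma$ and the constants are not explicit, and they depend on the machine and on the family. The theorems concern global minimizers, and they make no claim when $d$ grows with $n$. Inside the layer TIC can differ from $\beta V$, so the results do not make WAIC unnecessary.

\section{Conclusion}

We proved that the equations of states and Takeuchi's criterion agree in every analytic learning machine satisfying (A1) and (A2), outside a layer of width $\log n/\sqrt n$ around a hypersurface of true distributions. The width is sharp. Outside the layer the singular fluctuation is $\TIC/2$, which at an interior optimum is $\tr(IJ^+)/2$.

\section{Appendix}

\subsection{Proof of Lemma \ref{L:div}}

We use three classical facts. The ideal sheaf generated by any family of holomorphic functions is generated, near a compact set, by finitely many members of the family \cite[Chapter 5]{GR}. Its sections form a closed subspace for locally uniform convergence. On a Stein open set, every section is a combination of those generators with holomorphic coefficients \cite[Chapters 6 and 7]{Hormander}.

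A compact real set is polynomially convex, so $Y$ has arbitrarily small Stein neighborhoods. Choose one, $\Omega$, on which $TF_{e_1},\dots,TF_{e_l}$ generate the ideal sheaf of all the functions $TF_e$. By closedness, $Tg$ is a section for every $g\in\cE$.

The map $(b_i)\mapsto\sum_ib_i\,TF_{e_i}$ is a continuous surjection of Fr\'echet spaces onto the space of sections. Fix an open set $\Omega'\supset Y$ with compact closure in $\Omega$. By the open mapping theorem, $Tg$ has a representation with $\sup_{\Omega'}|b_i|\le C\|g\|$. Among all holomorphic representations on $\Omega'$, take the one of least $L^2(\Omega')$ norm. It is linear in $g$, and it is bounded by $C\|g\|$ on a smaller neighborhood of $Y$, which we choose symmetric under conjugation. Replacing $b_i(z)$ by $(b_i(z)+\overline{b_i(\bar z)})/2$ makes it real at real points. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:cell}}

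We use the preparation theorem of Parusi\'nski and Lion--Rolin \cite{Parusinski,LR}, in the simultaneous form recalled in \cite{CM}.

\begin{quote}
Let $\chi_1,\dots,\chi_k$ be subanalytic on a bounded subanalytic subset of $\R^p\times\R$, with coordinates $(z,y)$. The set is a finite disjoint union of subanalytic cells. Each cell is either a graph $y=y_0(z)$ over its base, or a band $a(z)<\pm(y-y_0(z))<b(z)$ with $a\ge0$, on which
\[
\chi_i=A_i(z)\,|y-y_0(z)|^{r_i}\,U_i(\omega),\qquad \omega_l=B_l(z)\,|y-y_0(z)|^{\gamma_l}.
\]
The exponents are rational, and $y_0,a,b,A_i,B_l$ are analytic and subanalytic on the base. The vector $\omega$ is bounded, and $U_i$ is analytic and nonzero near the closure of its range.
\end{quote}

Enlarging $\Sigma$ preserves the conclusion of the lemma, so we may take finite unions of exceptional sets. We argue by induction on $d$.

The case $d=0$ is a known consequence of preparation; compare \cite{Parusinski}. Put $\partial\Theta$ and the boundary of ${\cal X}$ into $\Sigma$. For each $j$, prepare the $\chi_i$ with $y=\theta_j$. Add to $\Sigma$ the closures of the cells that are not open and of the graphs of the functions $y_0$. On an open cell $\chi_i$ is analytic, and differentiation gives
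\[
|\partial\chi_i/\partial\theta_j|\le C|\chi_i|/|\theta_j-y_0|\le C|\chi_i|/D .
\]
Repeating the argument for the first derivatives of the $\chi_i$ gives the bound of second order.

For the inductive step, observe that moderate functions are closed under the following operations: products, real powers of positive functions, and sums of nonnegative functions. Also, $U(\omega)$ is moderate if $\omega$ is bounded with moderate components and $U$ is smooth and nonzero near the closure of its range. All of these follow from the chain rule.

Prepare the $\chi_i$ with $y=w_d$ and $z=(\theta,w_1,\dots,w_{d-1})$. For a graph, apply the induction hypothesis to its base, with the functions $y_0$ and $\chi_i(z,y_0(z))$, and put $w_d=y_0$. For a band, apply it to the base with the functions $y_0$, $a$, $b-a$, $A_i$, $B_l$. Then introduce a new coordinate $t\in(0,1)$ by
\[
w_d=y_0\pm\{a+(b-a)t\}.
\]
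The function $|w_d-y_0|=a+(b-a)t$ is a positive sum of nonnegative moderate functions. Hence it is moderate, and so are $\omega_l$, $U_i(\omega)$, and $\chi_i$. The maps are injective and partition the fibers. When $d_\alpha=d$, the Jacobian matrix is triangular, and its absolute determinant is the previous one multiplied by the positive moderate function $b-a$. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:taylor}}

Let ${\cal B}$ be the open ball of radius $D/2$ about $\theta$. A level set of $\nabla f$ in ${\cal B}$ is convex, because $f$ is convex. By the constant rank theorem, it is a submanifold whose tangent space at $s$ is $\ker H(s)$. A convex submanifold is an open subset of its affine tangent space. The level set is also closed in ${\cal B}$. Therefore
\begin{equation}\label{eq:fiber}
\nabla f\ \mbox{is constant on}\ (s+\ker H(s))\cap{\cal B}\qquad(s\in{\cal B}).
\end{equation}

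Let $\|g\|\le cD$ with $c$ small, and put $\tilde g=g-a^g(w_\theta)\cdot F$. We claim that $w_\theta$ minimizes $L_\theta-\tilde g$ on $W$. The claim says that $R^g(w,w_\theta)\le K_\theta(w)$. The lemma follows from it by linearity in $g$.

Put $r=D/4$. Let ${\cal S}$ be the closed set of those $s$ with $|s-\theta|\le r$ for which $w_s$ minimizes $L_\theta-\tilde g$.

Firstly, ${\cal S}$ is not empty. Let $w$ be any minimizer of $L_\theta-\tilde g$, and let $s$ maximize $s\cdot F(w)-f(s)$ on $|s-\theta|\le r$. The gradient of this function is $F(w)-F(w_s)$. It is either zero or an outward normal to the boundary sphere. In both cases
\[
(s-\theta)\cdot(F(w)-F(w_s))=r|F(w)-F(w_s)|.
\]
Now $L_\theta=L_s+(s-\theta)\cdot F$ and $L_s(w)\ge L_s(w_s)$. By eq.(\ref{eq:lip}), for small $c$,
\[
L_\theta(w)-L_\theta(w_s)\ge r|F(w)-F(w_s)|\ge\tilde g(w)-\tilde g(w_s).
\]
Hence $s\in{\cal S}$.

Secondly, ${\cal S}$ is invariant under the map $\Gamma(s)=\theta+a^g(w_s)-a^g(w_\theta)$. By eq.(\ref{eq:basic}), $|\Gamma(s)-\theta|\le|s-\theta|/2$ for small $c$. Since $L_\theta(w_s)=-f(s)+(s-\theta)\cdot\nabla f(s)$, the same equation gives
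\[
\nabla_s\{L_\theta(w_s)-\tilde g(w_s)\}=H(s)(s-\Gamma(s)).
\]
This gradient vanishes at $s\in{\cal S}$, because $s$ is an interior point of ${\cal B}$. Put $s'=\Gamma(s)$. By eq.(\ref{eq:fiber}), $F(w_{s'})=F(w_s)$. Thus $\tilde g(w_{s'})=\tilde g(w_s)$, and
\[
L_\theta(w_{s'})-L_\theta(w_s)=L_{s'}(w_{s'})-L_{s'}(w_s)\le0 .
\]
Hence $s'\in{\cal S}$. The iterates of $\Gamma$ converge to $\theta$, so $\theta\in{\cal S}$. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:mle}}

Write $\alpha^g(s)=a^g(w_s)$. By eq.(\ref{eq:basic}), $|\nabla_s^j\alpha^g|\le C\|g\|/D^j$ for $j=0,1,2$. For small $c_0$, the map $s\mapsto\theta+\alpha^g(s)$ sends the ball $|s-\theta|\le D/4$ into its interior and has Lipschitz constant at most $1/2$. Its fixed point satisfies $|s-\theta|\le C\|g\|$. By the implicit function theorem it is smooth in $g$, and
\[
\partial_hs=(1-\partial\alpha^g/\partial s)^{-1}\alpha^h(s).
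\]
This formula and its derivative give the two bounds in (1).

Since $s-\theta=a^g(w_s)$,
\[
(L_\theta-g)(w)-(L_\theta-g)(w_s)=K_s(w)-R^g(w,w_s).
\]
Lemma \ref{L:taylor} at the point $s$ gives $|R^g(w,w_s)|\le K_s(w)/2$ for small $c_0$. This proves eq.(\ref{eq:Kg}). At every zero of $K^g$ we have $K_s=0$ and $F=\nabla f(s)$. These values determine $L_\theta$, and they determine each $h\in\cE$ by eq.(\ref{eq:lip}). Hence they determine $\ell_x=\bar\ell_x-L_\theta$. This proves (1).

The function $\psi(g)=(g-L_\theta)(w_{s(g)})$ is smooth, and $\psi(g+vh)\ge\psi(g)+vh(w_{s(g)})$ for both signs of $v$. Hence $\partial_h\psi(g)=h(w_{s(g)})$. Differentiating again with eq.(\ref{eq:basic}),
\[
Q_g(h_1,h_2)=\alpha^{h_1}(s)\cdot H(s)(1-\partial\alpha^g/\partial s)^{-1}\alpha^{h_2}(s).
\]
By eq.(\ref{eq:H}), the bounds in (2) hold with $|H(\theta)|$ in place of $\tau$. The form $Q_0$ is positive semidefinite.

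In the definition of $A$, the perturbed loss is $L_\theta-v\bar\ell_y$. It is minimized along the curve $w_{s(v\bar\ell_y)}$. The derivative of $L_\theta$ along this curve vanishes at $v=0$, where $L_\theta$ is minimal. Since $\ell_x=\bar\ell_x-L_\theta$, we get $A(x,y)=Q_0(\bar\ell_x,\bar\ell_y)$. The same argument with $L_n-vh_y$ gives the formula for $A_n$. In particular, $0\le\TIC\le C|H(\theta)|\le C/D$, which proves (3).

It remains to bound $|H(\theta)|$ by $C\tau$. Subtracting $vF_i$ from $L_\theta$ adds $v$ to $\theta_i$, so $Q_0(F_i,F_i)=H_{ii}(\theta)$. Moreover,
\[
F_i=E_X\Bigl[\frac{e_i(X)}{1+\theta\cdot e(X)}\,\bar\ell_X\Bigr].
\]
Jensen's inequality for $Q_0$ gives $H_{ii}(\theta)\le C\,\TIC$. Hence $|H(\theta)|\le C\,\tr H(\theta)\le C\tau$. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:vol}}

Firstly, we bound the moments. Let $\sigma(r)$ be the supremum of those $\sigma\le1$ for which every ball of radius $r$ centered in $W$ contains a ball of radius $\sigma$ that lies in $W$ and on which $\varphi_1\ge\sigma$. The function $\sigma(r)$ is subanalytic. It is positive, because $W$ is compact and is the support of $\varphi$. Hence $\sigma(r)\ge r^C$ for small $r$. Every ball of radius $1/n$ centered in $W$ therefore has {\it a priori} mass at least $n^{-C}$.

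The function $K^g$ is nonnegative, has a zero, and is Lipschitz on $W$ with a uniform constant. Thus $e^{\Phi(g)}\ge n^{-C}$, and $\langle e^{NK^g/2}\rangle_g\le n^C$. By Markov's inequality, $NK^g$ exceeds $2C\log n+t$ with probability at most $e^{-t/2}$. The moment bounds follow.

Secondly, put $s=s(g)$ and use the coordinates of Lemma \ref{L:cell}. The pieces with $d_\alpha<d$ have measure zero, so
\[
e^{\Phi(g)}=\sum_{d_\alpha=d}\int_{(0,1)^d}e^{-N\kappa_\alpha}P_\alpha\,du ,
\]
where, with $w=w^\alpha(s,u)$,
\[
\kappa_\alpha=K_s(w)-R^g(w,w_s),\qquad P_\alpha=\varphi(w)\,|\det\partial w^\alpha/\partial u| .
\]
The functions $K_s(w)$, $P_\alpha$, and $R^{g_i}(w,w_s)$ are moderate in $s$. By Lemma \ref{L:taylor}, $|R^{g_i}(w,w_s)|\le CK_s(w)/D$. The $j$-th derivatives of $w$ and $w_s$ in $s$ are $O(D^{-j})$. Hence eq.(\ref{eq:Rdiv}) gives, for fixed $u$ and every $h\in\cE$,
\[
|\nabla_s^j\,R^h(w^\alpha(s,u),w_s)|\le C\|h\|\,K_s(w)/D^{j+1}\qquad(j=0,1,2).
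\]
Now use $\|g\|<c_0D$, the bounds on $\partial_hs$ and $\partial_h^2s$, and $K_s(w)\le2\kappa_\alpha$. The chain rule yields
\[
|\partial_h^j\kappa_\alpha|\le C(\|h\|/D)^j\kappa_\alpha,\qquad
|\partial_h^jP_\alpha|\le C(\|h\|/D)^jP_\alpha\qquad(j=1,2).
\]
Therefore
\[
|\partial_h^j(e^{-N\kappa_\alpha}P_\alpha)|\le C(\|h\|/D)^j(1+N\kappa_\alpha)^je^{-N\kappa_\alpha}P_\alpha .
\]
We may differentiate under the integral, since $\kappa_\alpha$ is bounded and $P_\alpha(s,u)\le CP_\alpha(\theta,u)$. It follows that
\[
|\partial_h^j\Phi|\le C(\|h\|/D)^j\langle(1+NK^g)^j\rangle_g,\qquad
|\partial_h\Lambda|\le C(\|h\|/D)\langle(1+NK^g)^2\rangle_g .
\]
The moment bounds complete the proof. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BDL} J. Bolte, A. Daniilidis, A. S. Lewis, ``Generic optimality conditions for semialgebraic convex programs,'' Math. Oper. Res., 36, 2011.

\bibitem{CCT} X. Chen, T. Christensen, E. Tamer, ``Monte Carlo confidence sets for identified sets,'' Econometrica, 86, 2018.

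\bibitem{CM} R. Cluckers, D. J. Miller, ``Stability under integration of sums of products of real globally subanalytic functions and their logarithms,'' Duke Math. J., 156, 2011.

\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang, ``Asymptotic normality and optimality in nonsmooth stochastic approximation,'' arXiv:2301.06632.

\bibitem{DM} L. van den Dries, C. Miller, ``Geometric categories and o-minimal structures,'' Duke Math. J., 84, 1996.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, ``Generic minimizing behavior in semialgebraic optimization,'' SIAM J. Optim., 26, 2016.

\bibitem{GR} H. Grauert, R. Remmert, {\it Coherent Analytic Sheaves}, Springer, 1984.

\bibitem{Hormander} L. H\"ormander, {\it An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{KV} B. J. K. Kleijn, A. W. van der Vaart, ``The Bernstein--von Mises theorem under misspecification,'' Electron. J. Stat., 6, 2012.

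\bibitem{KK} S. Konishi, G. Kitagawa, ``Generalised information criteria in model selection,'' Biometrika, 83, 1996.

\bibitem{Lin} S. Lin, ``Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals,'' J. Algebr. Stat., 8, 2017.

\bibitem{LR} J.-M. Lion, J.-P. Rolin, ``Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles,'' Ann. Inst. Fourier, 47, 1997.

\bibitem{Naganuma} H. Naganuma, T. Suzuki, R. Yokota, M. Nomura, K. Ishikawa, I. Sato, ``Takeuchi's information criteria as generalization measures for DNNs close to NTK regime,'' arXiv:2602.23219.

\bibitem{Nagayasu} S. Nagayasu, S. Watanabe, ``Asymptotic behavior of free energy when optimal probability distribution is not unique,'' arXiv:2012.08338.

\bibitem{Parusinski} A. Parusi\'nski, ``Lipschitz stratification of subanalytic sets,'' Ann. Sci. \'Ecole Norm. Sup., 27, 1994.

\bibitem{PS} I. F. Pinelis, A. I. Sakhanenko, ``Remarks on inequalities for large deviation probabilities,'' Theory Probab. Appl., 30, 1986.

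\bibitem{Takeuchi} K. Takeuchi, ``Distribution of information statistics and criteria for adequacy of models'' (in Japanese), Suri-Kagaku, 153, 1976.

\bibitem{Book} S. Watanabe, {\it Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.

\bibitem{Source} S. Watanabe, ``Equations of states in statistical learning for a nonparametrizable and regular case,'' arXiv preprint, June 2009.

\bibitem{Renorm} S. Watanabe, ``Asymptotic learning curve and renormalizable condition in statistical learning theory,'' J. Phys. Conf. Ser., 233, 012014, 2010.

\bibitem{Book2} S. Watanabe, {\it Mathematical Theory of Bayesian Statistics}, CRC Press, 2018.

\bibitem{YC} Y. Yomdin, G. Comte, {\it Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
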